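# Regularization of non-coercive quasi-variational inequalities from pointwise data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study non-coercive quasi-variational inequalities in a reflexive Banach space, with an everywhere defined maximal monotone operator and a Mosco continuity condition on the constraints and the functional. We construct a regularization which uses only one noisy value of the operator at each step. The order of the errors must be known, and the constraints and the functional must be known approximately on bounded sets. Whenever a solution exists, the whole regularized sequence converges strongly to a solution. Monotonicity can be weakened to a Gårding-type inequality, with known modulus, at one solution. The subproblems are non-convex in general. We also show that the Browder–Tikhonov method can diverge for a uniquely solvable monotone problem, and that no deterministic method based on noisy point values converges for all solvable problems with pseudo-monotone operators.

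**Keywords:** quasi-variational inequalities, regularization, pointwise data, monotone operators, non-coercive, strong convergence.

## 1. Introduction

Let $\mathcal B\ne\{0\}$ be a real reflexive Banach space with dual $\mathcal B^*$, and let $\Omega\subset\mathcal B$ be nonempty, closed and convex. We are given an operator $\mathcal F:\mathcal B\rightrightarrows\mathcal B^*$, a map $\mathcal K:\Omega\rightrightarrows\Omega$ with nonempty closed convex values, a proper convex lower semicontinuous functional $\varphi$ with domain $\mathcal D(\varphi)$, and $f\in\mathcal B^*$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

We consider the quasi-variational inequality (QVI): find $y\in\mathcal K(y)\cap\mathcal D(\varphi)$ and $F\in\mathcal F(y)$ such that

$$\langle F-f,x-y\rangle\ge\varphi(y)-\varphi(x),\qquad\forall x\in\mathcal K(y).\tag{1}$$

We call $y$ a solution and $(y,F)$ a solution pair. We assume neither boundedness of $\Omega$ nor coercivity of $\mathcal F$.

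**Special cases.**

(A) If $\mathcal F$ is single-valued and $\varphi=0$, then (1) is the problem of Bensoussan and Lions (1973).

(B) If $\mathcal K$ is constant, then (1) is a variational inequality.

(C) If $\mathcal F$, $f$ and $\varphi$ vanish, then (1) is the fixed point problem $y\in\mathcal K(y)$.

Giannessi and Khan (2000) applied the Browder–Tikhonov method to (1), with a maximal monotone operator and noisy data. Their Theorems 4.2 and 4.3 assert that, if (1) is solvable, the regularized solutions are bounded and their weak cluster points are solutions, and that the whole sequence converges weakly when the solution is unique. The assertions on boundedness and on convergence of the whole sequence fail, already in $\mathbb R^2$ (Theorem 3.1 below). A convergence theorem under solvability alone therefore needs a different scheme.

The closest later work is that of Khan, Tammer and Zălinescu (2015). Under additional conditions they obtain strong convergence of bounded regularized solutions, and they give sufficient conditions for boundedness. Ryazantseva (2007) obtains strong convergence for a special class of QVIs in Hilbert spaces. Limits of approximate solutions are studied by Lignola and Morgan (2012) and by Kanzow and Steck (2019). In these works each approximating problem involves the whole operator, or a whole perturbed operator.

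Iterative methods rely on further structure. Examples are contraction-type conditions (Nesterov and Scrimali, 2011), quadratic growth (Alizadeh and Jalilzadeh, 2024), a solution common to all the constraint sets (Zhang, Qu and Xiu, 2010), and calmness with a small constant (Jardim, Sagastizábal and Solodov, 2026).

Our main result, Theorem 4.3, applies to all problems and data admitted by Giannessi and Khan. It keeps their Mosco continuity hypothesis and the requirement that the operator be everywhere defined. It goes further in the following respects.

1. The whole sequence converges strongly under solvability alone. The element $F$ and the value $\varphi(y)$ are recovered too.
2. Step $n$ uses only $n$ noisy values of $\mathcal F-f$, one of which is new. In a separable space they may be taken along any prescribed dense sequence. They need not come from a monotone operator, and no growth condition is imposed on their errors.
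3. The sets $\mathcal K(v)$ need not have a common point, and they may be perturbed, uniformly on bounded sets.
4. For locally bounded demiclosed operators with convex values, monotonicity can be replaced by a Gårding-type inequality, with known modulus, at a single solution.
5. For maximal monotone operators, (1) is solvable if and only if a sequence of integers produced by the scheme is bounded.

To our knowledge, convergence from pointwise data under solvability alone has not been proved before for general monotone QVIs. Theorems 3.2 and 3.3 show the limits of such a result. It fails for pseudo-monotone operators, it fails if $\mathcal K$ too is known only pointwise, and it fails if operator values are replaced by matrix entries.

The subproblems of the scheme do not involve $\mathcal F$ beyond the sampled values, but they are non-convex in general, as case (C) suggests. We claim no rate of convergence and no bound on their cost.

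The construction draws on several known ideas. Strong convergence by outer approximation is due to Haugazeau (1968). Primal–dual cuts built from points of a monotone graph are used by Eckstein and Svaiter (2008) and by Alotaibi, Combettes and Shahzad (2015), for problems with convex solution sets. The cancellation behind our cuts is that of Fitzpatrick (1988); see Visintin (2016) for its use with QVIs. Proposition 3.2 uses the least-norm direction of Wolfe (1975). Proposition 3.3 is a sequential relative of the selection arguments of Kuratowski and Ryll-Nardzewski (1965) and of Jayne and Rogers (1985).

Section 2 collects definitions. Section 3 contains three auxiliary propositions and the negative results. Section 4 presents the scheme and proves its convergence.

## 2. Preliminaries

We use the following standard facts; see Zeidler (1990, Chapter 32) and Megginson (1998, Section 2.8).

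After an equivalent renorming, we may assume that $\mathcal B$ and $\mathcal B^*$ are locally uniformly convex. The gradient $\mathcal J:\mathcal B^*\to\mathcal B$ of $\frac12\|\cdot\|^2$ then exists, is continuous, and satisfies $\langle q,\mathcal Jq\rangle=\|q\|^2$. Both spaces have the Kadec–Klee property: weak convergence together with convergence of the norms implies strong convergence. Products carry the Euclidean product norm, so $\mathcal B\times\mathcal B^*\times\mathbb R$ has this property too.

In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.

**DEFINITION 2.1** *An operator $\mathcal A:\mathcal B\rightrightarrows\mathcal B^*$ is admissible if it has nonempty convex values, is locally bounded, and is demiclosed: $x_k\to x$, $a_k\rightharpoonup a$ and $a_k\in\mathcal A(x_k)$ imply $a\in\mathcal A(x)$.*

Every maximal monotone operator with domain $\mathcal B$ is admissible. So is every continuous single-valued operator.

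**DEFINITION 2.2** *A modulus is a sequentially weakly upper semicontinuous function $\omega:\mathcal B\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(h)/\|h\|\to0$ as $h\to0$. The operator $\mathcal F$ is $\omega$-monotone at a point $(y,F)$ of its graph if for every $r>0$ there is $c\ge0$ such that*

$$\langle x^*-F,x-y\rangle\ge-c\,\omega(x-y),\qquad \|x\|\le r,\quad x^*\in\mathcal F(x).\tag{2}$$

*It is $\omega$-monotone if this holds at every point of its graph.*

This is a one-point variant of the semibounded variation of Dubinskii (1968).

**REMARK 2.1** The following operators are $\omega$-monotone.

(a) Monotone operators, with $\omega=0$.

(b) Operators on $\mathbb R^N$ which are Hölder continuous on each bounded set, with $\omega(h)=\|h\|/\log(e+1/\|h\|)$.

(c) The operator $\langle\mathcal F(u),v\rangle=\int_\Xi a(\xi,u,\nabla u)\cdot\nabla v\,d\xi$ on $H^1(\Xi)$, where $\Xi$ is a bounded Lipschitz domain. Here $a$ is measurable in $\xi$, $L$-Lipschitz in its last two arguments and strongly monotone with constant $\nu>0$ in the last one, and $a(\cdot,0,0)\in L^2$. For $h=u-v$ we have

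$$\langle\mathcal F(u)-\mathcal F(v),h\rangle\ge\nu\|\nabla h\|_{L^2}^2-L\|h\|_{L^2}\|\nabla h\|_{L^2}\ge-\frac{L^2}{4\nu}\|h\|_{L^2}^2,$$

and $\omega(h)=\|h\|_{L^2}^2$ is a modulus by Rellich's theorem. This operator is not coercive and need not be monotone.

We treat $\mathcal K$ and $\varphi$ together through the closed convex sets

$$E(v):=\{(x,s)\in\mathcal B\times\mathbb R:\ x\in\mathcal K(v),\ \varphi(x)\le s\},\qquad v\in\Omega.$$

**DEFINITION 2.3** *A set-valued map $G$ from $\Omega$ to a Banach space is Mosco continuous if, whenever $v_k\rightharpoonup v$ in $\Omega$:*

*(M1) $e_k\in G(v_k)$ and $e_k\rightharpoonup e$ imply $e\in G(v)$;*

*(M2) $\operatorname{dist}(e,G(v_k))\to0$ for every $e\in G(v)$.*

## 3. Auxiliary results and non-convergence theorems

We first relate the continuity of $E$ to that of $\mathcal K$.

**PROPOSITION 3.1** *If $\mathcal K$ is Mosco continuous and $\mathcal K(v)\cap\operatorname{int}\mathcal D(\varphi)\ne\emptyset$ for every $v\in\Omega$, then $E$ is Mosco continuous.*

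*Proof.* Property (M1) follows from the weak lower semicontinuity of $\varphi$.

Let $v_k\rightharpoonup v$, $(x,s)\in E(v)$ and $x_0\in\mathcal K(v)\cap\operatorname{int}\mathcal D(\varphi)$. For $0<\theta<1$ put

$$x^\theta=(1-\theta)x+\theta x_0,\qquad s^\theta=(1-\theta)s+\theta\varphi(x_0)+\theta.$$

Then $x^\theta\in\mathcal K(v)\cap\operatorname{int}\mathcal D(\varphi)$, so $\varphi$ is continuous at $x^\theta$. Also $\varphi(x^\theta)<s^\theta$. Choose $x_k\in\mathcal K(v_k)$ with $x_k\to x^\theta$. For large $k$ we have $(x_k,s^\theta)\in E(v_k)$. Hence

$$\limsup_k\operatorname{dist}((x,s),E(v_k))\le\|(x,s)-(x^\theta,s^\theta)\|.$$

Letting $\theta\downarrow0$ gives (M2). ∎

The next result is a Minty lemma which needs only countably many inexact test values, even in a non-separable space.

**PROPOSITION 3.2** *Let $\mathcal A$ be admissible, let $\omega$ be a modulus, and let $0<\epsilon_j\to0$. Let $(y,p)$ and $(x_j,g_j)$, $j\in\mathbb N$, belong to $\mathcal B\times\mathcal B^*$. Assume:*

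*(i) there is $M\ge0$ such that, for all sufficiently large $j$ with $\|x_j-y\|\le1$,*

$$\operatorname{dist}(g_j,\mathcal A(x_j))\le M\epsilon_j,\qquad\langle g_j-p,y-x_j\rangle\le M[\epsilon_j+\omega(x_j-y)];$$

*(ii) for every $k\in\mathbb N$ and every convex combination $q$ of the $g_j$ with rational coefficients, some subsequence of $\{x_j\}$ converges strongly to $y-k^{-1}\mathcal J(q-p)$.*

*Then $p\in\mathcal A(y)$. Moreover, along some subsequence, $x_j\to y$ and $\{g_j\}$ is bounded.*

*Proof.* Let $H$ be the closed convex hull of all the $g_j$, and let $q\in H$. Choose rational convex combinations $q_k\to q$. By (ii) there are $j_1<j_2<\cdots$ such that

$$\epsilon_{j_k}\le k^{-2},\qquad\|x_{j_k}-y+k^{-1}\mathcal J(q_k-p)\|\le k^{-2}.$$

Thus $k(y-x_{j_k})\to\mathcal J(q-p)$. In particular, $x_{j_k}\to y$ and $k\,\omega(x_{j_k}-y)\to0$.

By the first inequality in (i) and local boundedness, $\{g_{j_k}\}$ is bounded. This proves the last assertion. A subsequence converges weakly to some $g\in H$, and $g\in\mathcal A(y)$ by demiclosedness. Multiplying the second inequality in (i), for $j=j_k$, by $k$ and passing to the limit, we obtain

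$$\langle g-p,\mathcal J(q-p)\rangle\le0.\tag{3}$$

So for each $q\in H$ there is $g\in\mathcal A(y)\cap H$ satisfying (3). In particular, the closed convex set $\mathcal A(y)\cap H$ is nonempty. Now let $q$ be its point nearest to $p$. The optimality condition for $q$ gives, for every $g$ in this set,

$$\langle g-p,\mathcal J(q-p)\rangle\ge\langle q-p,\mathcal J(q-p)\rangle=\|q-p\|^2.$$

Together with (3), this yields $p=q\in\mathcal A(y)$. ∎

Least-norm points of decreasing non-convex sets may oscillate. The following rule prevents this. Let $\mathcal Z$ be a reflexive space with the Kadec–Klee property, and write $U(a,\rho)$ for its closed balls.

**Selection rule.** Nonempty weakly compact sets $C_1,C_2,\dots\subset\mathcal Z$ are presented one at a time. We keep a finite list $(a_1,a_2,\dots)$ of points, initially empty. At step $n$, let $d=d_n\ge0$ be the largest integer, not exceeding the length of the list, such that

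$$C_n\cap U(a_1,2^{-1})\cap\dots\cap U(a_d,2^{-d})\ne\emptyset.$$

Let $z_n$ be any point of least norm in this weakly compact set. Replace the list by $(a_1,\dots,a_d,z_n)$.

**PROPOSITION 3.3** *If $C_{n+1}\subset C_n$ for all $n\ge N$, then $\{z_n\}$ converges strongly to a point of $C:=\bigcap_{n\ge N}C_n$.*

*Proof.* We show by induction on $i$ that $d_n\ge i$ for all large $n$. This is trivial for $i=0$.

Suppose that $d_n\ge i-1$ for all $n\ge N'$, where $N'\ge N$. From step $N'$ on, the entries $a_1,\dots,a_{i-1}$ do not change. Let $Q$ be the intersection of their balls, with $Q=\mathcal Z$ if $i=1$.

Assume that $d_n=i-1$ for infinitely many $n\ge N'$. For these $n$, the point $z_n$ has least norm in $C_n\cap Q$. A subsequence of these points converges weakly to some $z$, and $z\in C\cap Q$ because the sets are weakly closed and nested. Minimality gives $\|z_n\|\le\|z\|$ along the subsequence, so the convergence is strong by the Kadec–Klee property.

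Hence there is $m\ge N'$ with $d_m=i-1$ and $\|z_m-z\|\le2^{-i}$. After step $m$ we have $a_i=z_m$, and

$$z\in C_n\cap Q\cap U(z_m,2^{-i}),\qquad\forall n>m.$$

By induction on $n$, the entry $a_i$ is never removed and $d_n\ge i$ for all $n>m$. This contradiction completes the induction on $i$.

Consequently, each $a_i$ is eventually constant, and $z_n\in U(a_i,2^{-i})$ for all large $n$. Thus $\{z_n\}$ is a Cauchy sequence. Its limit lies in $C$. ∎

We turn to the negative results. The Browder–Tikhonov method replaces $\mathcal F$ in (1) by $\mathcal F+\epsilon\mathcal R$, where $\mathcal R=\nabla\|\cdot\|^m$ and $m>1$.

**THEOREM 3.1** *Let $\Omega=\mathcal B$ be the Euclidean plane, and let*

$$\mathcal F(y)=(y_1,0),\quad f=(1,1),\quad\varphi=0,\quad\mathcal K(v)=\{x:\ x_2\le2|v_2|+|v_1-1|\}.$$

*Then $\mathcal F$ is maximal monotone, $\mathcal K$ is Mosco continuous, $0\in\bigcap_v\mathcal K(v)$, and (1) has the unique solution $(1,0)$. For every $m>1$ and $\epsilon>0$, every solution $y$ of the regularized problem satisfies $\|y\|\ge(m\epsilon)^{-1/(m-1)}$.*

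*Proof.* The properties of $\mathcal F$ and $\mathcal K$ are immediate. Problem (1) reads

$$y\in\mathcal K(y),\qquad(y_1-1)(x_1-y_1)-(x_2-y_2)\ge0,\quad\forall x\in\mathcal K(y).$$

This holds exactly when $y_1=1$ and $y_2=2|y_2|$, that is, when $y=(1,0)$.

Let $y$ solve the regularized problem. Since $x_1$ is unconstrained, the first component of $\mathcal F(y)+\epsilon\mathcal R(y)-f$ vanishes. Hence $y\ne0$ and $(1+\theta)y_1=1$, where $\theta=m\epsilon\|y\|^{m-2}>0$. Therefore $y_1\ne1$, and $y$ is an interior point of $\mathcal K(y)$. The second component must then vanish too, so $1=\theta y_2\le m\epsilon\|y\|^{m-1}$. ∎

**REMARK 3.1** With exact data, this example satisfies the hypotheses of Theorems 4.2 and 4.3 of Giannessi and Khan (2000). Their proof of boundedness compares a regularized solution with a solution of the variational inequality on $\mathcal K(v)$. The resulting bound depends on $v$, which varies with $\epsilon$.

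The next two theorems concern arbitrary deterministic methods. Queries and outputs may depend in any way on the answers already received.

**THEOREM 3.2** *Let $\epsilon_n>0$ be given. Consider a deterministic method which, at step $n$, chooses $x_n\in\mathbb R$, receives $g_n$ with $|g_n-G(x_n)|\le\epsilon_n$, and returns $y_n$. There are a continuous function $G:\mathbb R\to[0,1]$ with exactly one zero, and answers within these tolerances, for which $\{y_n\}$ does not converge to that zero.*

*Proof.* Suppose that the method always converges. We construct continuous functions $G_k:\mathbb R\to(0,1]$, nested nondegenerate compact intervals $I_k$ with $G_k=2^{-k}$ on $I_k$, and answers for the first $n_k$ steps which are within the tolerances for $G_k$. Start with $G_0=1$, $I_0=[-1,0]$ and $n_0=0$.

Given stage $k$, choose a nondegenerate compact interval $L\subset(k+1,k+2)$ containing no point queried so far. Lower $G_k$ inside $L$ to a continuous function $\tilde G\ge0$ with exactly one zero. Continue the run, answering with the exact values of $\tilde G$. By assumption there is $n_{k+1}>n_k$ with $y_{n_{k+1}}>k$.

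For small $\eta>0$, the function $(1-\eta)\tilde G+\eta G_k$ is positive and equals $G_k$ outside $L$, and the first $n_{k+1}$ answers are within the tolerances for it. Choose a nondegenerate compact subinterval of $I_k$, of length at most $2^{-k}$, containing no queried point. Modify the function continuously inside this subinterval, with values in $[2^{-k-1},2^{-k}]$, so that it equals $2^{-k-1}$ on a smaller interval $I_{k+1}$. Call the result $G_{k+1}$.

The functions $G_k$ converge locally uniformly to a continuous function $G$. It vanishes at the single point of $\bigcap_kI_k$. At every other point the value changes only finitely often, so $G$ is positive there. For $j\le n_k$ we have $G(x_j)=G_k(x_j)$, so all the answers are within the tolerances for $G$. But $\{y_n\}$ is unbounded, a contradiction. ∎

**REMARK 3.2** Take $f=0$ and $\varphi=0$. The choice $\mathcal F=G$, $\mathcal K\equiv\mathbb R$ shows that noisy point values do not suffice for the class of bounded pseudo-monotone operators, even when the solution is unique. The choice $\mathcal F=0$, $\mathcal K(v)=\{v+G(v)\}$ shows that noisy point values of a Mosco continuous $\mathcal K$ do not suffice either.

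The last negative result is in the spirit of the lower bounds for infinite linear systems of Ben-Artzi et al. (2015). Let $\{e_i\}$ be the standard basis of $\ell^2$.

**THEOREM 3.3** *Consider a deterministic method which, at each step, reads finitely many of the exact numbers $\mathcal F_{ij}=\langle\mathcal Fe_i,e_j\rangle$ and $f_i=\langle f,e_i\rangle$, and returns $y_n\in\ell^2$. There are a bounded, self-adjoint, positive, injective linear operator $\mathcal F$ and an element $f$ of its range for which $\{y_n\}$ does not converge weakly to the solution of $\mathcal Fy=f$.*

*Proof.* Suppose that the method always converges weakly. Start with $\mathcal F=I$ and $f=0$. Call an index fresh if it occurs in no entry read or changed so far.

At stage $k\ge1$, put $a=4^{-k}k^{-2}$, take a fresh index $i$, and set $\mathcal F_{ii}=a$ and $f_i=ka$. The solution of the current problem has $i$-th coordinate $k$. Continue the run until a further output satisfies $\langle y_n,e_i\rangle>k-1$. Then take a fresh index $j$ and set

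$$\mathcal F_{ij}=\mathcal F_{ji}=\sqrt a,\qquad\mathcal F_{jj}=2,\qquad f_j=2k\sqrt a.$$

The block with indices $i,j$ is positive definite and has norm at most $3$. The solution on this block is now $(0,2^{-k})$.

The limiting operator is block diagonal, bounded, self-adjoint, positive and injective. The limiting equation has a solution in $\ell^2$, since $\sum4^{-k}<\infty$. No entry was changed after being read, so on this problem the method reproduces the run just constructed. Its outputs are unbounded, a contradiction. ∎

## 4. Regularization

Fix a modulus $\omega$ and positive numbers $\epsilon_n\to0$. For monotone operators one takes $\omega=0$.

At step $n$ we choose a point $x_n\in\mathcal B$ and receive one vector $g_n\in\mathcal B^*$. We also receive approximations $\mathcal K_n:\Omega\rightrightarrows\mathcal B$ and $\varphi_n:\mathcal B\to\mathbb R\cup\{+\infty\}$, and we put

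$$E_n(v):=\{(x,s):\ x\in\mathcal K_n(v),\ \varphi_n(x)\le s\}.$$

These sets are assumed nonempty. No convexity or continuity is required of $\mathcal K_n$ or $\varphi_n$.

The following assumptions are in force in Theorems 4.1–4.3.

**Assumption 4.1.** The operator $\mathcal F$ is admissible, and $E$ is Mosco continuous.

**Assumption 4.2.** For every $r\in\mathbb N$ there is $c_r\ge0$ such that

$$\operatorname{dist}(g_n+f,\mathcal F(x_n))\le c_r\epsilon_n\qquad\text{whenever }\|x_n\|\le r.$$

**Assumption 4.3.** For every $r\in\mathbb N$ there is $c_r\ge0$ such that, for all $n$, all $v\in\Omega$ with $\|v\|\le r$, and all $e\in\mathcal B\times\mathbb R$ with $\|e\|\le r$,

$$e\in E(v)\ \Rightarrow\ \operatorname{dist}(e,E_n(v))\le c_r\epsilon_n,\qquad e\in E_n(v)\ \Rightarrow\ \operatorname{dist}(e,E(v))\le c_r\epsilon_n.$$

Assumption 4.3 bounds the epigraphical distance of Attouch and Wets (1991). We take the same constants $c_r$ in Assumptions 4.2 and 4.3. They are not used by the scheme, and they may grow arbitrarily with $r$.

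**The regularized problem.** Fix a sequence $\{r_\ell\}_{\ell\in\mathbb N}$ of positive integers which takes every positive integer value infinitely often. The unknown is a triple $z=(y,p,t)$, in which $p$ stands for $F-f$ and $t$ for $\varphi(y)$.

For $j,\ell\in\mathbb N$, let $T_j^\ell$ be the set of all $z\in\Omega\times\mathcal B^*\times\mathbb R$ such that

$$\|z\|\le r_\ell-1,\qquad\operatorname{dist}((y,t),E_j(y))\le\ell\epsilon_j,\tag{4}$$

and such that, if $\|x_j\|\le r_\ell$,

$$\langle g_j,y-x_j\rangle+\langle p,x_j-x\rangle+t-s\le\ell\,[\epsilon_j+\omega(x_j-y)]\tag{5}$$

for all $(x,s)\in E_j(y)$ with $\|(x,s)\|\le r_\ell$.

The left side of (5) equals

$$\langle g_j-p,y-x_j\rangle+\big[\langle p,y-x\rangle+t-s\big].\tag{6}$$

The first term tests monotonicity, and the second tests (1). The product $\langle p,y\rangle$, which is not weakly continuous, cancels in the sum.

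Denoting weak closure by $\operatorname{cl}_w$, define

$$C_n^\ell:=\bigcap_{j=1}^n\operatorname{cl}_wT_j^\ell,\qquad\ell_n:=\min\{\ell:\ C_n^\ell\ne\emptyset\}.$$

The **regularized solution** $z_n=(y_n,p_n,t_n)$ is the point produced by the selection rule of Section 3 from the sets $C_n:=C_n^{\ell_n}$.

**The sampling points.** Either of the following rules may be used.

(S1) If $\mathcal B$ is separable, let $\{x_n\}$ be any dense sequence.

(S2) For arbitrary $\mathcal B$, consider the countably many pairs $(k,\lambda)$, where $k\in\mathbb N$ and $\lambda$ is a finitely supported sequence of nonnegative rationals with sum $1$. List them as $(k_n,\lambda^n)$, $n\ge2$, so that each pair occurs infinitely often and $\lambda_j^n=0$ for $j\ge n$. Take any $x_1$, and put

$$x_n=y_{n-1}-\frac1{k_n}\,\mathcal J\Big(\sum_{j<n}\lambda_j^ng_j-p_{n-1}\Big),\qquad n\ge2.$$

Under either rule, if $y_n\to y$ and $p_n\to p$, then condition (ii) of Proposition 3.2 holds.

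**THEOREM 4.1** *The regularized solutions exist for all $n$, and $\{\ell_n\}$ is nondecreasing.*

*Proof.* Suppose that the scheme has reached step $n$. Fix $z\in\Omega\times\mathcal B^*\times\mathbb R$ and an integer $r\ge\|z\|+1$. For $j\le n$ the distances in (4) are finite, and the left sides of (5) are bounded for $\|(x,s)\|\le r$. Since $\epsilon_j>0$, we have $z\in C_n^\ell$ for every sufficiently large $\ell$ with $r_\ell=r$.

Thus $\ell_n$ is defined. The set $C_n$ is nonempty and weakly compact, so the selection rule applies. Finally, $C_{n+1}^\ell\subset C_n^\ell$ gives $\ell_{n+1}\ge\ell_n$. ∎

**THEOREM 4.2** *If (1) has a solution pair at which $\mathcal F$ is $\omega$-monotone, then $\{\ell_n\}$ and $\{z_n\}$ are bounded.*

*Proof.* Let $(y,F)$ be such a pair, and put $z=(y,p,t)=(y,F-f,\varphi(y))$. Fix an integer $r\ge\|z\|+1$, and let $c$ be the corresponding constant in (2).

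Since $(y,t)\in E(y)$, Assumption 4.3 gives $\operatorname{dist}((y,t),E_j(y))\le c_r\epsilon_j$ for all $j$.

Let $\|x_j\|\le r$. Then $\|y-x_j\|\le2r$, so (2) and Assumption 4.2 give

$$\langle g_j-p,y-x_j\rangle\le c\,\omega(x_j-y)+2rc_r\epsilon_j.$$

By (1), the affine function $(x,s)\mapsto\langle p,y-x\rangle+t-s$ is nonpositive on $E(y)$. Its Lipschitz constant is at most $\|p\|+1\le r$. By Assumption 4.3, it is at most $rc_r\epsilon_j$ at the points of $E_j(y)$ of norm at most $r$.

Choose $\ell\ge\max\{c,3rc_r\}$ with $r_\ell=r$. In view of (6), we have $z\in T_j^\ell$ for every $j$. Hence $\ell_n\le\ell$ and $\|z_n\|\le\max\{r_1,\dots,r_\ell\}$ for every $n$. ∎

We can now prove the main result.

**THEOREM 4.3** *Let Assumptions 4.1–4.3 hold, and let the points $x_n$ be chosen by (S1) or (S2).*

*(a) If $\{\ell_n\}$ is bounded, then there is a solution pair $(y,F)$ of (1) such that*

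$$\|y_n-y\|\to0,\qquad\|p_n+f-F\|\to0,\qquad t_n\to\varphi(y).\tag{7}$$

*(b) In particular, this conclusion holds if $\mathcal F$ is $\omega$-monotone at one solution pair.*

*(c) If $\mathcal F$ is $\omega$-monotone, then either (1) is solvable, $\{\ell_n\}$ is bounded and (7) holds, or (1) has no solution and $\ell_n\to\infty$.*

*Proof.* Parts (b) and (c) follow from (a) and Theorems 4.1 and 4.2. We prove (a).

The sequence $\{\ell_n\}$ is eventually equal to some $\ell$. Put $r=r_\ell$. By Proposition 3.3, $\{z_n\}$ converges strongly to a point $z=(y,p,t)$ which belongs to $\operatorname{cl}_wT_j^\ell$ for every $j$. In particular, $y\in\Omega$ and $\|z\|\le r-1$.

Choose $j_0$ so that

$$(\ell+1)\epsilon_j\le1,\qquad(c_r+1)\epsilon_j\le\tfrac14,\qquad\forall j\ge j_0.$$

For each fixed $j\ge j_0$ there is a sequence $z^k=(y^k,p^k,t^k)\in T_j^\ell$ with $z^k\rightharpoonup z$ as $k\to\infty$.

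*Step 1: $(y,t)\in E(y)$.* By (4), there is a point of $E_j(y^k)$ within $(\ell+1)\epsilon_j$ of $(y^k,t^k)$. Its norm is at most $r$. Assumption 4.3 therefore gives $\hat e^k\in E(y^k)$ with

$$\|\hat e^k-(y^k,t^k)\|\le(\ell+c_r+2)\epsilon_j.$$

A subsequence of $\{\hat e^k\}$ converges weakly, and its limit lies in $E(y)$ by (M1). Hence

$$\operatorname{dist}((y,t),E(y))\le(\ell+c_r+2)\epsilon_j.$$

Since $E(y)$ is closed and $\epsilon_j\to0$, the claim follows.

*Step 2: passage to the limit in (5).* Let $j\ge j_0$ with $\|x_j\|\le r$, and let $e=(x,s)\in E(y)$ with $\|e\|\le r-\frac12$. By (M2), for large $k$ there are points $e^k=(x^k,s^k)\in E(y^k)$ with $e^k\to e$ and $\|e^k\|\le r-\frac14$.

By Assumption 4.3, there is a point of $E_j(y^k)$ within $(c_r+1)\epsilon_j$ of $e^k$. Its norm is at most $r$, so it may be inserted in (5), written for $z^k$. Since $\|p^k\|+1\le r$, we obtain

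$$\langle g_j,y^k-x_j\rangle+\langle p^k,x_j-x^k\rangle+t^k-s^k\le M[\epsilon_j+\omega(x_j-y^k)],$$

where $M=\ell+r(c_r+1)$.

As $k\to\infty$, the left side converges, because $z^k\rightharpoonup z$ and $e^k\to e$. On the right side we use the weak upper semicontinuity of $\omega$. By (6),

$$\langle g_j-p,y-x_j\rangle+\langle p,y-x\rangle+t-s\le M[\epsilon_j+\omega(x_j-y)].\tag{8}$$

*Step 3: $p+f\in\mathcal F(y)$.* By Step 1 we may take $(x,s)=(y,t)$ in (8). Note that $\|x_j-y\|\le1$ implies $\|x_j\|\le r$, and that $M\ge c_r$. Together with Assumption 4.2, this gives condition (i) of Proposition 3.2 for $\mathcal A=\mathcal F-f$. Condition (ii) holds by the sampling rule. Therefore $F:=p+f\in\mathcal F(y)$.

*Step 4: the inequality (1).* By Proposition 3.2, there is a subsequence along which $x_j\to y$ and $\{g_j\}$ is bounded. Passing to the limit in (8) along it gives

$$\langle p,y-x\rangle+t-s\le0\tag{9}$$

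for all $(x,s)\in E(y)$ with $\|(x,s)\|\le r-\frac12$.

The left side of (9) is affine in $(x,s)$ and vanishes at the point $(y,t)\in E(y)$, whose norm is at most $r-1$. Since $E(y)$ is convex, (9) extends to all of $E(y)$.

Taking $(x,s)=(y,\varphi(y))$ gives $t\le\varphi(y)$, so $t=\varphi(y)$ by Step 1. Taking $s=\varphi(x)$ for $x\in\mathcal K(y)\cap\mathcal D(\varphi)$ now gives (1), which is trivial for $x\notin\mathcal D(\varphi)$. Thus $(y,F)$ is a solution pair, and (7) follows from $z_n\to z$. ∎

The first consequence covers the setting of Giannessi and Khan (2000).

**COROLLARY 4.1** *Let $\mathcal F$ be maximal monotone with domain $\mathcal B$. Let $\mathcal K$ be Mosco continuous, with $\mathcal K(v)\cap\operatorname{int}\mathcal D(\varphi)\ne\emptyset$ for each $v\in\Omega$, and let (1) be solvable. Suppose that noisy data $(\mathcal F_n,f_n,\varphi_n)$ satisfy $\mathcal D(\varphi_n)=\mathcal D(\varphi)$ and*

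$$d_H(\mathcal F_n(x),\mathcal F(x))\le\alpha_n\tau(\|x\|),\qquad\|f_n-f\|\le\beta_n,\qquad|\varphi_n(u)-\varphi(u)|\le\gamma_n\kappa(\|u\|)$$

*for $x\in\mathcal B$ and $u\in\mathcal D(\varphi)$. Here $d_H$ is the Hausdorff distance, $\tau$ and $\kappa$ are continuous, and the nonnegative numbers $\alpha_n,\beta_n,\gamma_n$ are $O(\epsilon_n)$.*

*Run the scheme with $\omega=0$, $\mathcal K_n=\mathcal K$ and any $g_n\in\mathcal F_n(x_n)-f_n$. Then $(y_n,p_n+f_n)$ converges strongly to a solution pair of (1).*

*Proof.* Assumption 4.1 follows from maximal monotonicity and Proposition 3.1. Assumptions 4.2 and 4.3 hold because $\tau$ and $\kappa$ are bounded on bounded intervals. Apply Theorem 4.3(b). ∎

If the errors are random and centred, the individual observations need not become more accurate.

**COROLLARY 4.2** *Let $\mathcal B$ be a separable Hilbert space, let $\{x_n\}$ be a fixed dense sequence, and let $\epsilon_n=1/n$. Suppose that Assumptions 4.1 and 4.3 hold and that $\mathcal F$ is $\omega$-monotone at some solution pair. Let $g_n$ be the average of $n^4$ independent random vectors with means in $\mathcal F(x_n)-f$. Suppose that, for each $r$, their variances are bounded by some finite, possibly unknown, $\sigma_r^2$ whenever $\|x_n\|\le r$. Then, almost surely, (7) holds for some solution pair.*

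*Proof.* By convexity, $\mathbb Eg_n\in\mathcal F(x_n)-f$. If $\|x_n\|\le r$, Chebyshev's inequality gives

$$\mathbb P(\|g_n-\mathbb Eg_n\|>1/n)\le\sigma_r^2n^{-2}.$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur for each $r\in\mathbb N$. Thus Assumption 4.2 holds almost surely, with random constants $c_r$. Theorem 4.3(b) applies to each such realization. ∎

**REMARK 4.1** If $\omega=0$, the maps $\mathcal K_j$ are constant with convex values, and the $\varphi_j$ are convex, then the sets $T_j^\ell$ are closed and convex. In this case all the subproblems are convex. In general the limit in (7) may depend on the data, and it is not asserted to be a solution of least norm.
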